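\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\title{\large\bf NONPARAMETRIC ESTIMATION OF A DIFFUSION\\ FROM FINITELY MANY TRIGGER LEVELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a recurrent diffusion with unit diffusion coefficient that is observed only when it passes from one point of a fixed finite set to another. We give a necessary and sufficient condition for these observations to determine the drift on the whole line. Three levels suffice for every drift, with countably many exceptions for the position of the third. Uniform estimation over a small H\"older ball of order $\beta$ depends on the arithmetic of the gaps between the levels: either the minimax risk from $n$ passages has exact order $(\log n)^{-\beta}$, or no consistent estimator exists. The first alternative never holds for equally spaced levels. It holds for three levels exactly when the ratio of the gaps is badly approximable, and it holds for almost every set of four or more levels.

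\noindent{\bf AMS Subj. Classification:} 62M05, 62G20, 60J60, 34A55.
\end{abstract}

\section{Introduction}

In this paper we ask whether a diffusion can be recovered, without a parametric model, from the times at which it passes between finitely many fixed levels, and where those levels should be placed. The sampling scheme is that of Londo\~no \cite{Lon}, who builds recursive estimators of a finite-dimensional parameter from moments of exit times and exit positions. That paper closes by asking when such moments identify the process. We take the parameter to be the drift itself, and we allow the whole law of the observations to be used.

Parametric inference from first hitting times was studied by Genon-Catalot and Lar\'edo \cite{GL}. Gobet, Hoffmann and Rei\ss\ \cite{GHR} found nonparametric minimax rates for observations at equally spaced times. Newton and Vega Coso \cite{NV} recently found them for exit data from an interval, when the starting points are uniformly distributed over it. In these two problems the observed states fill an interval and the rates are polynomial.

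The closest work with finitely many states is that of Bal and Chou \cite{BC}. They consider a bounded interval with a reflecting end, and recover one coefficient from the law of one exit time, provided that the other coefficient is known and that both are known on half of the interval. With $k$ starting points the known part can be reduced to a fraction of about $2^{-k}$. They also argue that data of accuracy $\eps$ yield only about $|\log\eps|$ eigenvalues. A related deterministic result is the three spectra theorem of Pivovarchik \cite{Piv} and Gesztesy and Simon \cite{GS3}: the Dirichlet spectra of an interval and of its two parts determine a potential if they are disjoint. Fu, Wang and Wei \cite{FWW} treat overlapping spectra by adding norming constants to the data. See Marletta and Weikard \cite{MW} for stability from finitely many eigenvalues, and Feizmohammadi and Kian \cite{FK} for passive boundary measurements.

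Our results go beyond these in three respects. First, the drift is not assumed known anywhere, and it is recovered on the whole line, including the two half-lines that contain no level. Second, our condition for identification is necessary as well as sufficient, and the spectrum need not be discrete. Third, we find the minimax rate and characterize the sets of levels that attain it on small H\"older balls. This characterization is Diophantine. Conditions of a similar kind are familiar in the control of strings with known coefficients; see D\'ager and Zuazua \cite{DZ}.

Several of our tools are borrowed. The deformations that produce indistinguishable drifts are the double commutation and Dirichlet deformations of Gesztesy, Simon and Teschl \cite{GT,GST}. What we add is that they can be made to preserve both recurrence and the law of the observations. (For Darboux transforms of diffusions in general, see Kuznetsov and Yuan \cite{KY}.) The use of the phase of the Green function comes from Gesztesy and Simon \cite{GSxi}. Our stability proof is a quantitative form of the classical argument that compares two equations through an entire function, as in Bennewitz \cite{Ben}. The lower bound rests on a dimension count in the spirit of Mandache \cite{Man}.

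Section \ref{S:con} describes the observations and the estimator. Section \ref{S:id} treats identification, Section \ref{S:rate} treats rates of convergence, and Section \ref{S:ex} gives examples. The proofs are in Appendix \ref{A:proofs}. They use auxiliary results from Appendices \ref{A:def} and \ref{A:ode}.

\section{Construction of the Estimator}\label{S:con}

We consider the diffusion on $\R$ with differential operator
\[
L=\frac12\frac{d^2}{dx^2}+b\frac{d}{dx},\qquad\text{and we put}\quad B(x)=\int_0^xb .
\]

\begin{condition}\label{C:rec}
$b\in C^1(\R)$ and $\int_{-\infty}^0e^{-2B}=\int_0^\infty e^{-2B}=\infty$.
\end{condition}

The divergence of the integrals says that the process $X$ is recurrent. We denote by $\B$ the set of drifts that satisfy Condition \ref{C:rec}. For $\beta>1$ let $r$ be the largest integer smaller than $\beta$. Let $\|b\|_\beta$ be the maximum of the supremum norms of $b,\dots,b^{(r)}$ and of the H\"older seminorm of order $\beta-r$ of $b^{(r)}$. We put
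\[
\B(\beta,M)=\{b\in\B:\|b\|_\beta\le M\}.
\]

Let $\D=\{d_1<\dots<d_s\}$, $s\ge2$, be the set of levels. We take $d_1=0$ and $X_0=0$. The intervals $I_j=(d_j,d_{j+1})$ are the \emph{cells}, and their lengths $\ell_j$ are the \emph{gaps}. Define
\[
\tau_1=0,\qquad \tau_{k+1}=\inf\{t\ge\tau_k: X_t\in\D\setminus\{X_{\tau_k}\}\}.
\]
We observe $(\tau_k,X_{\tau_k})$ for $k\le n+1$. By the strong Markov property, the law of the whole sequence is equivalent to the \emph{exit kernel} $Q=Q^b$, given by
\[
Q_{ij}(t)=\P_{d_i}(\tau_2\le t,\ X_{\tau_2}=d_j).
\]
We write $\|Q-\tilde Q\|=\max_{i,j}\sup_t|Q_{ij}(t)-\tilde Q_{ij}(t)|$.

Some normalization of the diffusion coefficient is unavoidable, since a change of coordinates that fixes $\D$ does not alter the observations. A known positive coefficient $\sigma\in C^2$, with $\int dx/\sigma$ divergent at both ends, reduces to our case in the coordinate $\int_0^x du/\sigma(u)$. The gaps must then be measured in that coordinate. In \cite{Lon} the exits from a neighborhood of each level are recorded as well. Those data contain ours for $\D$, and they are contained in ours for $\D$ enlarged by the end points of the neighborhoods.

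Let $N_i$ be the number of $k\le n$ with $X_{\tau_k}=d_i$, and let
\[
Q^{(n)}_{ij}(t)=\frac{1}{N_i\vee1}\,\#\{k\le n: X_{\tau_k}=d_i,\ X_{\tau_{k+1}}=d_j,\ \tau_{k+1}-\tau_k\le t\}.
\]
By Girsanov's theorem hitting times have no atoms, so each $Q^b_{ij}$ lies in the separable space $C[0,\infty]$. Fix a sequence $(b_k)$ in $\B(\beta,M)$ whose kernels are dense among the kernels of that class. Our estimator $\hat b_n$ is the first term of this sequence for which
\begin{equation}\label{E:est}
\|Q^{\hat b_n}-Q^{(n)}\|<\inf_k\|Q^{b_k}-Q^{(n)}\|+n^{-1/3}.
\end{equation}

\section{Identification}\label{S:id}

We say that $\D$ \emph{identifies} $b\in\B$ if no other element of $\B$ has the same exit kernel. The substitution $f=e^BF$ turns $LF=-\frac z2F$ into
\begin{equation}\label{E:S}
-f''+qf=zf,\qquad q=b'+b^2 .
\end{equation}
Let $\chi(x,z)$ and $\varphi(x,z)$ be the solutions whose value and derivative at $0$ are $(1,0)$ and $(0,1)$ respectively. For test functions $\int(f'^2+qf^2)=\int(f'-bf)^2\ge0$. Hence \eqref{E:S} is in the limit point case at $\pm\infty$ (Hartman \cite{Har}), and it defines a self-adjoint operator $H\ge0$ on $L^2(\R)$.

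For $z\notin[0,\infty)$ let $\psi_\pm$ be the solution that is square integrable near $\pm\infty$ and equals $1$ at $0$. We write
\[
\psi_\pm=\chi\pm m_\pm(z)\varphi,\qquad G(z)=\frac{-1}{m_-(z)+m_+(z)} .
\]
Then $G(z)$ is the kernel of $(H-z)^{-1}$ at the point $(0,0)$.

\begin{definition}\label{D:mov}
A number $\mu$ is a \emph{common eigenvalue} if $\varphi(\cdot,\mu)$ vanishes on $\D$, that is, if $\mu$ is a Dirichlet eigenvalue of \eqref{E:S} on every cell. It is \emph{movable} if, in addition, one of the following holds:
\begin{enumerate}
\item[(a)] $\varphi(\cdot,\mu)$ is square integrable near $-\infty$ or near $+\infty$;
\item[(b)] for some $\eps>0$, $G$ extends analytically across $(\mu-\eps,\mu)$ with negative values, or across $(\mu,\mu+\eps)$ with positive values.
\end{enumerate}
\end{definition}

\begin{theorem}\label{T:id}
The set $\D$ identifies $b\in\B$ if and only if no common eigenvalue is movable. If one is movable, then a continuum of drifts in $\B$ have the same exit kernel as $b$.
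\end{theorem}

The reason is that the observations give the Green function on $\D\times\D$ only up to an unknown scalar function of $z$. This function is meromorphic, and it can have poles only at common eigenvalues. Alternative (b) describes when such a pole is possible. Alternative (a) describes the freedom that remains once the scalar function is known.

\begin{corollary}\label{C:id}
Let $b\in\B$.
\begin{enumerate}
\item For every $d_2>0$ and all but countably many $d_3>d_2$, the set $\{0,d_2,d_3\}$ identifies $b$.
\item Suppose that $H$ has discrete spectrum. Then $\D$ identifies $b$ if and only if each common eigenvalue is an eigenvalue of $H$ whose eigenfunction does not vanish at $0$. In particular, $\{0,d_2\}$ fails to identify $b$ for all but countably many $d_2$.
\end{enumerate}
\end{corollary}

\section{Rate of Convergence}\label{S:rate}

Let $\mu_1<\mu_2<\cdots$ be the Dirichlet eigenvalues of \eqref{E:S} on the first cell. The next condition, in which $\gamma>0$, is a weak quantitative form of the absence of common eigenvalues.

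\begin{condition}\label{C:sep}
$\max_j|\varphi(d_j,\mu_k)|\ge\gamma e^{-\sqrt{\mu_k}}$ for every $k\ge1$.
\end{condition}

\begin{theorem}\label{T:stab}
Let $b,\tilde b\in\B(\beta,M)$, and let $b$ satisfy Condition \ref{C:sep}. If $0<\eps<1$ and $\|Q^b-Q^{\tilde b}\|\le\eps$, then
\[
\sup_{x\in\R}e^{-|x|}\,|b(x)-\tilde b(x)|\le C\Bigl(\log\frac1\eps\Bigr)^{-\beta},
\]
where $C$ depends only on $\D$, $\beta$, $M$ and $\gamma$.
\end{theorem}

Condition \ref{C:sep} is required of only one of the two drifts. For this reason the estimator does not need to know $\gamma$. From now on $J$ is any compact interval of positive length. It may lie far from $\D$.

\begin{corollary}\label{C:rate}
Uniformly over the drifts $b\in\B(\beta,M)$ that satisfy Condition \ref{C:sep} with a given $\gamma$,
\[
\E^b\sup_J|\hat b_n-b|\le C(\log n)^{-\beta},\qquad n\ge2 .
\]
Moreover, let $b\in\B(\beta,M)$ and $d_2>0$ be arbitrary. Then for almost every $d_3>d_2$, Condition \ref{C:sep} holds for $\D=\{0,d_2,d_3\}$ and some $\gamma>0$.
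\end{corollary}

In the last statement the exceptional set depends on $b$. To see which levels work for all drifts at once, define
\[
\mathcal R_n=\inf_{\hat b}\ \sup_{b\in\B(\beta,M)}\E^b\sup_J|\hat b-b|,\qquad
\Gamma(\D)=\inf_{k_1,\dots,k_{s-1}}\ \max_{i,j}\Bigl|\frac{k_i^2}{\ell_i^2}-\frac{k_j^2}{\ell_j^2}\Bigr| .
\]
The first infimum is over all estimators based on $n$ passages. The second is over positive integers.

\begin{theorem}\label{T:mm}
Let $\beta>1$ and $M>0$.
\begin{enumerate}
\item For every $\D$ there is $c>0$ such that $\mathcal R_n\ge c(\log n)^{-\beta}$ for $n\ge2$.
\item If $\pi^2\Gamma(\D)>2(M+M^2)$, then $\mathcal R_n\le C(\log n)^{-\beta}$, and $\hat b_n$ attains this bound.
\item If $\Gamma(\D)=0$, then $\B(\beta,M)$ contains two drifts that have the same exit kernel and do not coincide on $J$. Hence $\inf_n\mathcal R_n>0$, and no estimator is consistent on $\B(\beta,M)$.
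\end{enumerate}
\end{theorem}

For small $M$ the last two parts cover all cases. Since $\Gamma(t\D)=t^{-2}\Gamma(\D)$, a set with $\Gamma(\D)>0$ can also be contracted so that part 2 applies to any given $M$. Recall that $\alpha$ is \emph{badly approximable} if $\inf_{k\ge1}k\operatorname{dist}(k\alpha,\mathbb Z)>0$. These numbers form a null set that contains the quadratic irrationals.

\begin{corollary}\label{C:ar}
If $s=2$, or if all ratios of gaps are rational, then $\Gamma(\D)=0$. If $s=3$, then $\Gamma(\D)>0$ if and only if $\ell_2/\ell_1$ is badly approximable. If $s\ge4$, then $\Gamma(\D)>0$ for almost every $\D$.
\end{corollary}

Thus three levels chosen at random almost surely serve for any one given drift, but they almost surely fail for some drift in each H\"older ball. Four random levels almost surely serve for a whole ball.

\section{Examples}\label{S:ex}

\subsection{Brownian motion}
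For $b=0$ the functions $\varphi(x,\mu)=\sin(\sqrt\mu\,x)/\sqrt\mu$ are not square integrable at either end. The boundary values of $G(z)=1/(2\sqrt{-z})$ on $(0,\infty)$ are not real. So nothing is movable, and any two levels identify Brownian motion within $\B$.

Nearby drifts behave differently. Let $\D\subset\mathbb Z$ and $b(x)=a\sin2\pi(x+t)$. Under a shift by $1$, each function $e^{-B}\psi_\pm$ is multiplied by a factor that does not depend on $t$. By Lemma \ref{L:data} below, all these drifts have the same exit kernel, however many levels are used.

On the other hand, for $\D=\{0,1,1+\sqrt2\}$ we have $\Gamma(\D)=\inf|k_1^2-k_2^2/2|=1/2$. Since $\pi^2/2>4$, these three levels give the rate $(\log n)^{-\beta}$ on all of $\B(\beta,1)$.

\subsection{Ornstein--Uhlenbeck}
Let $b(x)=-x$. In this example we drop the convention $d_1=0$. The operator $H$ has eigenvalues $2k$ and eigenfunctions $h_ke^{-x^2/2}$, where $h_k$ is the Hermite polynomial.

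For $\D=\{-a,0,a\}$ the first Dirichlet eigenvalue of $(0,a)$ is common by symmetry, and it is strictly decreasing in $a$. By Corollary \ref{C:id}, such a set fails to identify the process for all but countably many $a$.

If $\D$ consists of zeros of $h_k$, Lemma \ref{L:def} gives the ambiguity explicitly. For every $t>0$ the drift
\[
-x+\frac{d}{dx}\log\Bigl(2k+\frac{h_k(x)h_k'(x)e^{-x^2}}{t+\int_{-\infty}^xh_k(y)^2e^{-y^2}dy}\Bigr)
\]
is recurrent and has the same exit kernel as $-x$.

\section{Conclusion}

A fixed finite set of trigger levels can determine the entire drift of a diffusion. The price of not observing other states is a logarithmic rate, and no fixed number of additional levels improves its order. The placement of the levels decides whether uniform estimation is possible at all.

We have not determined the largest radius $M$ for which the conclusion of part 2 of Theorem \ref{T:mm} holds. We have also not treated state spaces with an end at finite distance in the metric $dx/\sigma$, such as that of the Cox--Ingersoll--Ross model. Finally, the estimator \eqref{E:est} is not designed for computation, and a recursive version would be of interest.

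\appendix
\section{Appendix. Proofs}\label{A:proofs}

A tilde marks the objects that belong to a second drift $\tilde b$. We put
\[
F_\pm=e^{-B}\psi_\pm,\qquad \varphi_j(z)=e^{-B(d_j)}\varphi(d_j,z),\qquad \chi_j(z)=e^{-B(d_j)}\chi(d_j,z).
\]
For a solution $f$ of \eqref{E:S} we write $f^{[1]}=f'-bf$, so that $(f^{[1]})'=-zf-bf^{[1]}$. We use the following standard facts; see \cite[Ch.~9]{Tes}, \cite{GSu} and \cite{PT}.

\begin{itemize}
\item[(F1)] The functions $m_\pm$ and $G$, and the functions $\pm\psi_\pm'(x,\cdot)/\psi_\pm(x,\cdot)$ for each $x$, map the upper half-plane into itself. Also $m_\pm(-\kappa^2)\sim-\kappa$ as $\kappa\to+\infty$.
\item[(F2)] The measure $\varrho_\pm$ in the Herglotz representation of $m_\pm$ has mass $\lim_{\eps\downarrow0}(-i\eps)m_\pm(\mu+i\eps)$ at $\mu$. This mass is positive if and only if $\varphi(\cdot,\mu)$ is square integrable near $\pm\infty$.
\item[(F3)] (Marchenko's theorem.) The measure $\varrho_\pm$ determines $q$ on the half-line $\pm x\ge0$.
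\item[(F4)] On an interval $I$ of length $\ell$, the $k$th Dirichlet eigenvalue differs from $\pi^2k^2/\ell^2$ by at most $\sup_I|q|$, and it equals $\pi^2k^2/\ell^2+\ell^{-1}\int_Iq+o(1)$. The function $\varphi_2$ is entire of order $1/2$. Its zeros are the $\mu_k$, and they are simple.
\end{itemize}
The Rayleigh quotient $\int F'^2e^{2B}/\int F^2e^{2B}$ shows that $\mu_1>0$, and that $\mu_1\ge c>0$ uniformly on $\B(\beta,M)$.

\begin{lemma}\label{L:data}
For $b,\tilde b\in\B$, we have $Q=\tilde Q$ if and only if $F_\pm(d_j,z)=\tilde F_\pm(d_j,z)$ for all $j$ and all $z<0$. If $b,\tilde b\in\B(\beta,M)$, then for all $z<0$
\[
|F_+(d_j)-\tilde F_+(d_j)|+|1/F_-(d_j)-1/\tilde F_-(d_j)|\le C\|Q-\tilde Q\| .
\]
\end{lemma}

\begin{proof}
Let $T_y$ be the hitting time of $y$. For $a<x<y$, the function $f_a(x)=e^{B(x)}\E_x[e^{zT_y/2};T_y<T_a]$ solves \eqref{E:S} and vanishes at $a$. Integration by parts gives
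\[
\int_a^y\bigl((f_a^{[1]})^2+|z|f_a^2\bigr)=f_a(y)f_a^{[1]}(y).
\]
As $a\to-\infty$ these solutions converge locally in $C^1$, so the limit is square integrable near $-\infty$. Thus $\E_xe^{zT_y/2}=F_-(x)/F_-(y)$ for $x<y$. The same holds with $F_+$ for $x>y$.

Put $U_i=\E_{d_i}e^{zT_{d_{i+1}}/2}$, $V_i=\E_{d_{i+1}}e^{zT_{d_i}/2}$ and $\hat Q_{ij}=\int e^{zt/2}dQ_{ij}(t)$. Then
\[
F_+(d_j)=V_1\cdots V_{j-1},\qquad 1/F_-(d_j)=U_1\cdots U_{j-1}.
\]
The strong Markov property gives $U_1=\hat Q_{12}$, $V_{s-1}=\hat Q_{s,s-1}$ and, for $1<i<s$,
\[
U_i=\hat Q_{i,i+1}+\hat Q_{i,i-1}U_{i-1}U_i,\qquad V_{i-1}=\hat Q_{i,i-1}+\hat Q_{i,i+1}V_iV_{i-1}.
\]
These equations give $U$ and $V$ recursively from $\hat Q$. They also give $\hat Q$ from $U$ and $V$, because the determinant $1-U_{i-1}U_iV_iV_{i-1}$ is positive. The denominators in the recursion are at least $Q_{i,i\pm1}(\infty)$, which is bounded below when $|b|\le M$. Finally, integration by parts shows that the transforms $\hat Q_{ij}$ of two kernels differ by at most $\|Q-\tilde Q\|$.
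\end{proof}

\begin{proof}[Proof of Theorem \ref{T:id}]
\emph{Sufficiency.} Suppose that no common eigenvalue is movable and that $\tilde Q=Q$. By Lemma \ref{L:data} and analytic continuation, $F_\pm=\tilde F_\pm$ on $\D$ for all $z\notin[0,\infty)$. Since $\varphi=G(\psi_--\psi_+)$, we obtain
\begin{equation}\label{E:g}
\tilde\varphi_j=g\,\varphi_j\quad\text{for all }j,\qquad g=\tilde G/G .
\end{equation}
So $g=\tilde\varphi_2/\varphi_2$ is meromorphic and real on $\R$. Its poles are simple, and by \eqref{E:g} they are common eigenvalues.

Suppose that $\mu$ is a pole. In the upper half-plane take $\arg G$ and $\arg\tilde G$ in $(0,\pi)$, and let $\arg g$ be $\arg\tilde G-\arg G$. On small intervals to the left and to the right of $\mu$, $\arg g$ has constant boundary values in $\{-\pi,0,\pi\}$. As the pole is simple, the right value exceeds the left value by $\pi$. So either the left value is $-\pi$, which forces $\arg G\to\pi$ on the left interval, or the right value is $\pi$, which forces $\arg G\to0$ on the right interval. The reflection principle, applied to $\log G$, shows that (b) of Definition \ref{D:mov} holds. This is a contradiction.

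Hence $g$ is entire. By (F4) and Hadamard's theorem, $g(z)=g(0)\prod(1-z/\nu_k)$, where the $\nu_k>0$ are the zeros of $\tilde\varphi_2$ that are not zeros of $\varphi_2$. By (F1), $g(z)\to1$ as $z\to-\infty$. So the product is empty and $g=1$.

Now $\tilde G=G$ and $\tilde\varphi_j=\varphi_j$. Put $p=\tilde m_+-m_+=m_--\tilde m_-$. The equality $F_+(d_j)=\tilde F_+(d_j)$ reads $p\,\varphi_j=\chi_j-\tilde\chi_j$. So $p$ is meromorphic and real on $\R$, with at most simple poles, all at common eigenvalues. At such a point $\mu$ alternative (a) fails, so $\varrho_\pm(\{\mu\})=0$. By (F2),
\[
\lim_{\eps\downarrow0}(-i\eps)p(\mu+i\eps)=\tilde\varrho_+(\{\mu\})=-\tilde\varrho_-(\{\mu\}).
\]
The limit must be zero, and so $p$ is entire. Stieltjes inversion gives $\tilde\varrho_\pm=\varrho_\pm$, and (F3) gives $\tilde q=q$.

The solutions of \eqref{E:S} at $z=0$ are $e^B(\alpha+\alpha'\int_0^xe^{-2B})$. Therefore
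\begin{equation}\label{E:crit}
\text{Condition \ref{C:rec} holds if and only if the positive solutions at $z=0$ form a single ray.}
\end{equation}
Since $e^{\tilde B}$ is such a solution, $\tilde b=b$.

\emph{Necessity.} Let $\mu$ be movable and let $u=\varphi(\cdot,\mu)$. We construct a continuum of triples $(u,v,w)$ as in Lemma \ref{L:def}, no two of which have proportional $w$. That lemma then completes the proof.

In case (a) take $\nu=\mu$ and $t>0$. According to the end at which $u$ is square integrable, take $v=u$ and $w=t+\int_{-\infty}^xu^2$, or $v=-u$ and $w=t+\int_x^\infty u^2$.

In case (b) let $\Sigma\subset(0,\infty)$ be the interval in the definition. There $m_-+m_+$ is analytic and real. So $\varrho_\pm(\Sigma)=0$, and $m_\pm$ and $\psi_\pm$ extend analytically across $\Sigma$. For $\nu\in\Sigma$ let $\theta_\pm(x,\nu)$ and $\theta_0(x,\nu)$ be the continuous Pr\"ufer angles of $\psi_\pm$ and $\varphi$. They are defined by $\cot\theta=f'/f$, with $\theta_\pm(0,\nu)\in(0,\pi)$ and $\theta_0(0,\nu)=0$. By (F1), $\theta_+$ is strictly decreasing in $\nu$ and $\theta_-$ is strictly increasing in $\nu$. At $x=0$ we have
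\begin{align*}
&\theta_+-\pi<\theta_--\pi<\theta_0<\theta_+&&\text{if $G<0$ on }\Sigma=(\mu-\eps,\mu),\\
&\theta_+-\pi<\theta_0<\theta_-<\theta_+&&\text{if $G>0$ on }\Sigma=(\mu,\mu+\eps).
\end{align*}
These inequalities hold for all $x$, because all the terms solve $\theta'=\cos^2\theta+(\nu-q)\sin^2\theta$.

In either line, the two neighbors of $\theta_0$ move strictly towards each other as $\nu$ moves towards $\mu$. So the limit $\theta_0(x,\mu)$ lies strictly between them for every $\nu\in\Sigma$. In particular $0<\theta_+(x,\nu)-\theta_0(x,\mu)<\pi$ for all $x$. This says that the Wronskian of $u$ and $\psi_+(\cdot,\nu)$ has no zero. Take $v=\pm\psi_+(\cdot,\nu)$, with the sign chosen so that $w=(uv'-u'v)/(\mu-\nu)$ is positive. Then $w'=uv$. Different values of $\nu$ give non-proportional $v$, and hence non-proportional $w$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:id}]
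The functions $\varphi(\cdot,\mu_k)$ have countably many zeros altogether. If $d_3$ is not one of them, there is no common eigenvalue. This proves part 1.

If the spectrum is discrete, then $G$ is meromorphic and strictly increasing between its poles. The poles are the eigenvalues whose eigenfunctions do not vanish at $0$. Let $\mu$ be a common eigenvalue. If it is not a pole, then (b) holds, on the left if $G(\mu)\le0$ and on the right if $G(\mu)\ge0$. If it is a pole, then $G$ is positive on its left and negative on its right, so (b) fails. In that case $\varphi(\cdot,\mu)$ is independent of the eigenfunction, so (a) fails by the limit point property. For two levels $\mu_1$ is always common, and it is strictly decreasing in $d_2$. So it is an eigenvalue of $H$ for at most countably many $d_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:stab}]
Put $\Lambda=\log(1/\eps)$ and $\Delta=b-\tilde b$. Choose $x$ that maximizes $e^{-|x|}|\Delta(x)|$, and put $\eta=|\Delta(x)|$ and $R=1+|x|$. Then
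\begin{equation}\label{E:loc}
|\Delta(t)|\le\eta\,e^{|t|-|x|}\qquad\text{for all }t .
\end{equation}
We may assume that $\Lambda$ is large and that $e^{-|x|}\eta\ge\Lambda^{-\beta}$. Since $\eta\le2M$, this gives $R\le C\log\Lambda$. It suffices to prove that $\eta\le C(R/\Lambda)^\beta$.

Let $c_0>0$ be a small constant. The constants $C$ in Steps 1--5 do not depend on it. By (F4) we can choose $K$ with
\[
\frac{c_0\Lambda}{2R}\le K\le\frac{c_0\Lambda}{R},\qquad |K^2-\mu_k|\ge1\quad\text{for all }k .
\]
We write $z=-\kappa^2$ and $\xi=\operatorname{Re}\kappa$, and we use the notation $y_\pm$, $\rho_\pm$, $a_\pm$, $\xi_0$ of Appendix \ref{A:ode}. For large $\Lambda$ we have $K^{1/3}\ge\max(R,2\xi_0)$. The plan is to construct a function that is close to a Laplace transform of $\Delta(x+\cdot)$ and is nearly analytic on the whole disc $|\kappa|\le K$.

\emph{Step 1. Continuation of the data.} Let $\delta_j^\pm=F_\pm(d_j)-\tilde F_\pm(d_j)$. Lemma \ref{L:ric} gives $|F_\pm(d_j)|+|\tilde F_\pm(d_j)|\le Ce^{C\xi}$ for $\xi\ge\xi_0$. Together with Lemma \ref{L:data}, this shows that for a suitable $C$ the analytic function $C^{-1}e^{-C\kappa}\delta_j^\pm$ is bounded by $1$ on the half-plane $\xi\ge\xi_0$, and by $\eps$ on $[\xi_0,\infty)$.

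Apply the two-constants theorem in each of the two quadrants with vertex $\xi_0$. The harmonic measure of $[\xi_0,\infty)$ at $\kappa$ is $1-\frac2\pi|\arg(\kappa-\xi_0)|$, which is at least $\frac2\pi(\xi-\xi_0)/|\kappa-\xi_0|$. Hence
\begin{equation}\label{E:delta}
|\delta_j^\pm|\le C\exp\Bigl(C\xi-\frac{\Lambda\xi}{4|\kappa|}\Bigr),\qquad\xi\ge2\xi_0 .
\end{equation}

\emph{Step 2. A meromorphic function.} Let $\tilde f$ be the solution of the equation for $\tilde b$ with $\tilde f(x)=1$ and $\tilde f^{[1]}(x)=-\kappa$. It is entire in $\kappa$. Let $f$ be the solution of the equation for $b$ such that $e^{-B}f=e^{-\tilde B}\tilde f$ at $d_1$ and at $d_2$. Explicitly,
\begin{equation}\label{E:f}
f=\tilde f(0)\chi+\frac{A}{\varphi_2}\,\varphi,\qquad A=e^{-\tilde B(d_2)}\tilde f(d_2)-\tilde f(0)\chi_2 .
\end{equation}
Define
\[
\Phi(\kappa)=\tfrac12\bigl(f(x)+f^{[1]}(x)/\kappa\bigr).
\]
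At $\kappa=0$ the functions $e^{-\tilde B}\tilde f$ and $e^{-B}f$ are constant, so $f^{[1]}=0$. Hence the only possible singularities of $\Phi$ are simple poles at the points $\pm i\sqrt{\mu_k}$.

For $\xi\ge2\xi_0$ write $\tilde f=\alpha_-\tilde\psi_-+\alpha_+\tilde\psi_+$. Put $f^*=\alpha_-\psi_-+\alpha_+\psi_+$, and let $\Phi^*$ be defined as $\Phi$ with $f^*$ in place of $f$. The pair $(y_+,y_-)$ of $\tilde f$ at $x$ is $(0,2)$. With all functions evaluated at $x$, Lemma \ref{L:ric} therefore gives
\begin{equation}\label{E:star}
\alpha_+\tilde a_+=\frac{2}{1-\tilde\rho_+\tilde\rho_-},\qquad
\alpha_-\tilde a_-=\frac{-2\tilde\rho_+}{1-\tilde\rho_+\tilde\rho_-},\qquad
\Phi^*=\frac{(a_+/\tilde a_+)\rho_+-(a_-/\tilde a_-)\tilde\rho_+}{1-\tilde\rho_+\tilde\rho_-}.
\end{equation}
In particular $|\alpha_\pm|\le e^{CR\xi}$. Put $e_j=\alpha_-\delta_j^-+\alpha_+\delta_j^+$. Comparing values at $d_1$ and $d_2$, and using \eqref{E:delta}, we find
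\begin{equation}\label{E:diff}
f-f^*=-\frac{e_2}{\varphi_2}\,\varphi,\qquad |e_j|\le\exp\Bigl(CR\xi-\frac{\Lambda\xi}{4|\kappa|}\Bigr).
\end{equation}

Let $S$ be the union of the arc $\{|\kappa|=K,\ \xi\ge K^{1/3}\}$ and the segment $[K^{1/3},K]$. On $S$, and on the whole circle $|\kappa|=K$, Lemma \ref{L:low} gives $1/|\varphi_2|\le CK^4$. Also $\Lambda/K\ge R/c_0$. So for small $c_0$ and large $\Lambda$, \eqref{E:diff} and \eqref{E:grow} yield
\begin{equation}\label{E:close}
|\Phi-\Phi^*|\le K^Ce^{-\xi}\le\eta/K\qquad\text{on }S .
\end{equation}

\emph{Step 3. The residues are small.} Define
\[
E_j=\varphi_2\cdot\bigl(e^{-B}f-e^{-\tilde B}\tilde f\bigr)(d_j).
\]
By \eqref{E:f} this function of $\kappa$ is entire, and it equals $A\varphi_j$ at the zeros of $\varphi_2$. By \eqref{E:grow}, $|E_j|\le e^{CRK}$ for $|\kappa|\le18K$.

For $\xi\ge2\xi_0$, \eqref{E:diff} gives $E_j=\varphi_2e_j-\varphi_je_2$. So $|E_j|\le e^{CRK-\Lambda/12}$ on the disc $|\kappa-2K|\le K$. Apply the three circles theorem with center $2K$ and radii $K$, $4K$, $16K$. It gives $|E_j|\le e^{CRK-\Lambda/24}$ for $|\kappa|\le K$.

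Condition \ref{C:sep} now implies $|A|\le e^{CRK-\Lambda/24}$ at each point $\pm i\sqrt{\mu_k}$ of this disc. By Lemma \ref{L:low} and $\mu_1\ge c$, the residue of $1/\varphi_2$ at such a point is at most $CK^4$. Hence, for small $c_0$, the residues of $\Phi$ in the disc are at most $e^{-\Lambda/30}$.

There are at most $CK$ poles in the disc. Their distance from the circle $|\kappa|=K$ and from $S$ is at least $1/(2K)$. Subtract their principal parts from $\Phi$. We obtain a function $\Phi_0$, analytic on the closed disc, such that for large $\Lambda$
\begin{equation}\label{E:zero}
|\Phi-\Phi_0|\le CK^2e^{-\Lambda/30}\le\eta/K\qquad\text{on the circle and on }S .
\end{equation}

\emph{Step 4. Asymptotics of $\Phi^*$.} Let $\kappa\in S$. Subtracting the two equations \eqref{E:ric} gives
\[
(\rho_\pm-\tilde\rho_\pm)(t)=\mp\int_0^\infty e^{-2\kappa t'}\bigl[\Delta(1-\rho_\pm^2)-\tilde b(\rho_\pm+\tilde\rho_\pm)(\rho_\pm-\tilde\rho_\pm)\bigr](t\pm t')\,dt' .
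\]
Let $N=\sup_te^{|x|-|t|}|(\rho_\pm-\tilde\rho_\pm)(t)|$, which is finite. By \eqref{E:loc}, $N\le(2\eta+MN)/(2\xi-1)$, and so $N\le2\eta/\xi$. Insert this in the same identity and use $|\rho_\pm|,|\tilde\rho_\pm|\le M/\xi$. We get
\[
(\rho_+-\tilde\rho_+)(x)=-\int_0^\infty e^{-2\kappa t}\Delta(x+t)\,dt+O(\eta/\xi^3).
\]
For $|t|\le|x|$ we have $|b\rho_\pm-\tilde b\tilde\rho_\pm|(t)\le C\eta/\xi$. Since $R\eta/\xi\le2M$, formula \eqref{E:a} gives $a_\pm/\tilde a_\pm=1+O(R\eta/\xi)$ at $x$. By \eqref{E:star},
\begin{equation}\label{E:asy}
\Phi^*(\kappa)=-\int_0^\infty e^{-2\kappa t}\Delta(x+t)\,dt+O(R\eta/\xi^2)\qquad\text{on }S .
\end{equation}
In particular $|\Phi^*|\le C\eta/\xi$ on $S$.

\emph{Step 5. A bound inside the disc.} By \eqref{E:close}, \eqref{E:zero} and Step 4, $|\Phi_0|\le C\eta/|\xi|$ on the part of the circle where $\xi\ge K^{1/3}$. The same bound holds where $\xi\le-K^{1/3}$. Indeed, replacing $\kappa$ by $-\kappa$ keeps $z$ and interchanges $y_+$ with $y_-$. So the argument for \eqref{E:close} shows that, for $\kappa\in S$, $\Phi(-\kappa)$ is within $\eta/K$ of the last expression in \eqref{E:star} with the subscripts $+$ and $-$ interchanged. That expression is $O(\eta/\xi)$ by the bounds of Step 4.

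The rest of the circle has angular measure at most $CK^{-2/3}$. There \eqref{E:f}, \eqref{E:zero}, \eqref{E:grow} and $\eta\ge\Lambda^{-\beta}$ give $\log^+(K|\Phi_0|/\eta)\le CRK^{1/3}$. By subharmonicity and Poisson's formula, for $|\kappa|\le K/2$,
\begin{equation}\label{E:in}
\log\frac{K|\Phi_0(\kappa)|}{\eta}\le\frac3{2\pi}\int_0^{2\pi}\log^+\frac{C}{|\cos\vartheta|}\,d\vartheta+CRK^{-1/3}\le C .
\end{equation}

\emph{Step 6. Conclusion.} Take $\kappa=c_1K$, where $0<c_1<1/2$ is a constant. By \eqref{E:close}, \eqref{E:zero}, \eqref{E:asy} and \eqref{E:in},
\[
\Bigl|2\kappa\int_0^\infty e^{-2\kappa t}\Delta(x+t)\,dt\Bigr|\le Cc_1\eta+\frac{CR\eta}{c_1K}.
\]
For small $c_1$ and large $\Lambda$ the right side is at most $\eta/2$. The expression on the left equals $\Delta(x)+\int_0^\infty e^{-2\kappa t}\Delta'(x+t)\,dt$. Therefore
\[
\frac\eta2\le\int_0^\infty e^{-2\kappa t}|\Delta'(x+t)|\,dt .
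\]
Taylor's formula and the equivalence of norms on polynomials of degree at most $r$ give
\[
|\Delta'(t)|\le C\Bigl(h^{-1}\sup_{[t,t+h]}|\Delta|+h^{\beta-1}\Bigr),\qquad0<h\le1 .
\]
Take $h=(\eta/2M)^{1/\beta}$ and use \eqref{E:loc}. Then $|\Delta'(x+t)|\le C\eta^{1-1/\beta}e^t$ for $t\ge0$. It follows that $\eta\le C\eta^{1-1/\beta}/K$. Hence $\eta\le CK^{-\beta}\le C(R/\Lambda)^\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:rate}]
The chain $(X_{\tau_k})$ moves to each neighboring level with probability at least $c$. So in each block of $s$ steps it visits a given level with conditional probability bounded below. Hence $\P(\min_iN_i<cn)\le Ce^{-cn}$ for a suitable $c>0$.

The successive passages that start from $d_i$ are independent and identically distributed. Fix $j$, and give duration $\infty$ to the passages that do not end at $d_j$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to the first $N$ of them, and sum over $cn\le N\le n$. This gives
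\[
\P\bigl(\|Q^{(n)}-Q^b\|>n^{-1/3}\bigr)\le Cne^{-cn^{1/3}} .
\]
Outside this event \eqref{E:est} gives $\|Q^{\hat b_n}-Q^b\|\le3n^{-1/3}$, and Theorem \ref{T:stab} applies for large $n$. In all cases $|\hat b_n-b|\le2M$. This proves the risk bound.

For the second statement fix $T$ and let $\omega=\sqrt{\mu_k}$ be large. Apply \eqref{E:pr} to $\varphi(\cdot,\mu_k)$. On $[0,T]$ its amplitude is at least $e^{-MT}/\omega$, and $\omega/2\le\theta'\le2\omega$. So the set of $x\in[0,T]$ with $|\varphi(x,\mu_k)|<e^{-\omega}$ has measure at most $C_T\,\omega e^{-\omega}$. These measures are summable in $k$. By the Borel--Cantelli lemma, almost every $d_3$ lies in only finitely many of the sets. If such a $d_3$ is not a zero of any $\varphi(\cdot,\mu_k)$, then Condition \ref{C:sep} holds for some $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:mm}]
\emph{Part 1.} Choose an interval $[a,a+2\ell]\subset J\setminus\D$. Choose $\zeta\in C_c^\infty(0,1)$ with $\sup|\zeta|=1$. Let $m\ge1$ be an integer and $N=4m+1$. For $v$ on the boundary of the cube $[-1,1]^N$, put
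\[
b_v(x)=c_2N^{-\beta}\sum_{k=1}^Nv_k\,\zeta\bigl(N(x-a)/\ell-k+1\bigr).
\]
For a small $c_2>0$ independent of $N$, these drifts lie in $\B(\beta,M)$. They satisfy $\sup_J|b_v-b_{-v}|=2c_2N^{-\beta}$.

Let $L_v$ be the operator with drift $b_v$. Let $Z_v(\lambda)$ be the matrix that carries $(F,F')$ from $a$ to $a+\ell$ for the equation $L_vF=\lambda F$. It is entire in $\lambda$, and $\|Z_v(\lambda)\|\le Ce^{C\sqrt{|\lambda|}}$. Its Taylor coefficients at $0$ are real and continuous in $v$. The first $m$ of them define a continuous map from the boundary of the cube, which is a $4m$-sphere, to $\R^{4m}$. By the Borsuk--Ulam theorem there is $v$ such that $Z_v-Z_{-v}$ vanishes to order $m$ at $0$. Schwarz's lemma on the disc $|\lambda|\le m^2$ gives, for a small constant $c_3>0$,
\begin{equation}\label{E:Z}
\|Z_v(\lambda)-Z_{-v}(\lambda)\|\le Ce^{Cm}c_3^m\le Ce^{-m},\qquad|\lambda|\le c_3m^2 .
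\end{equation}
We also require $\ell\sqrt{2c_3}\le1/2$.

Fix $i$ and a neighboring index $j$. Let $\tau$ be the exit time from $O=(d_{i-1},d_{i+1})$, where $d_0=-\infty$ and $d_{s+1}=\infty$. If $[a,a+2\ell]$ is not contained in $O$, it is disjoint from $O$, and the two drifts have the same $Q_{ij}$. So assume that it is contained in $O$. For purely imaginary $\lambda$ put
\[
F_v(x)=\E^{b_v}_x[e^{-\lambda\tau};X_\tau=d_j].
\]
This function solves $L_vF=\lambda F$ in $O$, and $|F_v|\le1$. The equation then gives $|F_v'(a)|\le C(1+|\lambda|)$.

Let $|\lambda|\le c_3m^2$. Let $F^*$ be the solution of $L_{-v}F=\lambda F$ that equals $F_v$ to the left of $a$. On $[a+\ell,a+2\ell]$ the difference $F^*-F_v$ solves $F''=2\lambda F$. By \eqref{E:Z}, it and its derivative are at most $Cm^4e^{-m/2}$ there.

Pass from $F^*$ to $F_v$ across this interval with a fixed smooth cutoff. The resulting function $F^\circ$ is bounded, is of class $C^2$, and equals $F_v$ outside $[a,a+2\ell]$. The function $(L_{-v}-\lambda)F^\circ$ is supported in $[a+\ell,a+2\ell]$ and is bounded by $Ce^{-m/3}$. The scale and speed densities are bounded above and below uniformly in $m$. So the expected time spent in that interval before $\tau$ is at most $C$. Dynkin's formula now gives
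\[
|F_v(d_i)-F_{-v}(d_i)|\le Ce^{-m/3}.
\]

Both drifts vanish on a fixed interval $[d_i-\delta,d_i+\delta]\subset O$. By the strong Markov property at the exit from it,
\[
|F_{\pm v}(d_i)|\le1/|\cosh(\delta\sqrt{2\lambda})|\le Ce^{-c\sqrt{|\lambda|}}
\]
for all imaginary $\lambda$. By Fourier inversion, the two measures $dQ_{ij}$ have densities that differ by at most $Ce^{-cm}$.

In natural scale $X$ is a Brownian motion run with a clock of speed at least $c$. Hence $\P_{d_i}(\tau>t)\le Ct^{-1/2}$ for both drifts. So the two measures differ in total variation by at most $\inf_tC(te^{-cm}+t^{-1/2})\le Ce^{-cm/3}$.

By coupling the passages one at a time, the laws of the two samples differ in total variation by at most $Cne^{-cm/3}$. This is at most $1/2$ for $m=\lceil C'\log n\rceil$ with $C'$ large. The two risks of any estimator then add up to at least $c_2N^{-\beta}$, which proves part 1.

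\emph{Part 2.} Choose $\delta>0$ with $2(M+M^2)+2\delta<\pi^2\Gamma(\D)$. Let $b\in\B(\beta,M)$, so that $|q|\le M+M^2$. Suppose that every cell had a Dirichlet eigenvalue within $\delta$ of $\mu_k$. Then (F4) would give integers $k_j$ that contradict the definition of $\Gamma(\D)$. So some cell $I_j$ has no such eigenvalue, and Lemma \ref{L:low} gives
\[
c(1+\mu_k)^{-2}\le|\varphi_{I_j}(\mu_k)|=|\chi(d_j,\mu_k)\varphi(d_{j+1},\mu_k)-\varphi(d_j,\mu_k)\chi(d_{j+1},\mu_k)| .
\]
The function $\chi$ is bounded on $[0,d_s]\times[0,\infty)$, uniformly in $b$. So Condition \ref{C:sep} holds with one $\gamma$ for the whole class, and Corollary \ref{C:rate} applies.

\emph{Part 3.} We first create a common eigenvalue. Choose nonzero functions $p_j\in C_c^\infty(I_j)$ with $\sum_j\|p_j\|_\beta\le M/3$. Put $2\delta=\min_j\ell_j^{-1}\int p_j^2$.

Since $\Gamma(\D)=0$, there are tuples $(k_j)$ with arbitrarily large entries for which the numbers $\pi^2k_j^2/\ell_j^2$ lie within $\delta$ of each other. (If the infimum is attained, take multiples of a minimizing tuple.) Let $\mu=\omega^2$ be the largest of these numbers.

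Consider the $k_j$th Dirichlet eigenvalue on $I_j$ for the drift $tp_j$. It is continuous in $t$, and at $t=0$ it is at most $\mu$. At $t=1$ we have $\int q=\int p_j^2$, so by (F4) it exceeds $\mu$ when the tuple is large. Hence it equals $\mu$ for some $t_j\in[0,1]$. Fix such a tuple with $\mu>M+M^2$, and let $b=\sum t_jp_j$ on $[0,\infty)$. Then $u=\varphi(\cdot,\mu)$ vanishes on $\D$.

Next we make $u$ square integrable near $-\infty$. Let $0\le\zeta\le1$ be smooth, equal to $0$ on $[-1,\infty)$ and to $1$ on $(-\infty,-2]$. For $0<\eps<\min(1,\omega)$ and $x\le0$, define $\theta$ and $b$ by
\[
\theta'=\omega-\eps\zeta\cos2\theta\sin2\theta,\qquad\theta(0)=0,\qquad b=-\eps\zeta\cos2\theta .
\]
Each derivative of $\theta$ is bounded uniformly in $\eps$. So $\|b\|_\beta\le2M/3$ for small $\eps$. By \eqref{E:pr}, $\theta$ is the angle of $u$, and its amplitude satisfies $(\log P)'=\eps\zeta\cos^22\theta$. Since $\omega/2\le\theta'\le3\omega/2$, the amplitude decays exponentially at $-\infty$.

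For $x\le-2$ we have $dB/d\theta=-\eps\cos2\theta/(\omega-\frac\eps2\sin4\theta)$. This changes sign under $\theta\mapsto\theta+\pi/2$. So $B$ is bounded and $b\in\B$.

Apply Lemma \ref{L:def} with $v=u$ and $w=t+\int_{-\infty}^xu^2$. We get a drift $\tilde b\in\B$ with the same exit kernel, and
\[
\tilde b-b=\bigl(\log(\mu+uu^{[1]}/w)\bigr)' .
\]
The functions $u$ and $u^{[1]}$ and all their derivatives are bounded on $\R$. Also $w\ge t$ and $w'=u^2$. Hence $\|\tilde b-b\|_\beta\le M/3$ for large $t$, and both drifts lie in $\B(\beta,M)$.

Suppose that $\tilde b=b$ on $J$. Then $(\log w)''=0$ on $J$, so $u^2=w'$ is an exponential function there. This gives $q-\mu=u''/u\ge0$ on $J$, which contradicts $\mu>M+M^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:ar}]
Put $\alpha_j=\ell_j/\ell_1$. We have
\[
\Bigl|\frac{k_j^2}{\ell_j^2}-\frac{k_1^2}{\ell_1^2}\Bigr|=\ell_j^{-2}\,|k_j-\alpha_jk_1|\,(k_j+\alpha_jk_1).
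\]
It follows that $\Gamma(\D)>0$ if and only if $\inf_{k\ge1}k\max_j\operatorname{dist}(k\alpha_j,\mathbb Z)>0$. This gives the first two statements.

Let $s\ge4$. In a bounded square, the pairs $(\alpha_2,\alpha_3)$ for which both $k\alpha_2$ and $k\alpha_3$ are within $1/k$ of an integer have measure $O(k^{-2})$. By the Borel--Cantelli lemma, for almost every pair this happens for only finitely many $k$. If in addition $\alpha_2$ is irrational, the infimum is positive.
\end{proof}

\section{Appendix. Deformations of the Drift}\label{A:def}

In this appendix we construct drifts with a given exit kernel. The transformation $\T$ below is the one in \cite{GT,GST}. We include the algebra so that the proof can be checked directly.

\begin{lemma}\label{L:def}
Let $b\in\B$ and $\mu,\nu>0$. Let $u$ and $v$ be real solutions of \eqref{E:S} at $z=\mu$ and $z=\nu$, with $u=0$ on $\D$. Let $w$ be a positive function on $\R$ such that
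\begin{equation}\label{E:w}
w'=uv,\qquad(\mu-\nu)w=uv'-u'v .
\end{equation}
Then $\nu+uv^{[1]}/w>0$, and the drift
\[
\tilde b=b+\bigl(\log(\nu+uv^{[1]}/w)\bigr)'
\]
belongs to $\B$ and has the same exit kernel as $b$. Moreover $\tilde q=q-2(\log w)''$, so that $\tilde b$ determines $w$ up to a constant factor.
\end{lemma}

\begin{proof}
\emph{Step 1. The transformation.} Define $\tilde q=q-2(\log w)''$, $\bar u=u/w$ and $\bar v=v/w$. Differentiating twice and using \eqref{E:w}, we get
\[
\bar u''=\Bigl(q-\mu-\frac{3u'v+uv'}{w}+\frac{2u^2v^2}{w^2}\Bigr)\bar u=(\tilde q-\nu)\bar u .
\]
In the same way $\bar v''=(\tilde q-\mu)\bar v$.

Let $f$ solve \eqref{E:S} with $z\le0$. Put $W=fv'-f'v$, so that $W'=(z-\nu)fv$. Define
\begin{equation}\label{E:T}
\T f=(\nu-z)f+\bar uW=(\mu-z)f+\bar v(fu'-f'u).
\end{equation}
Then $(\T f)'=(\nu-z)(f'-\bar uvf)+\bar u'W$. Since $q-\tilde q=2(\bar uv)'$, a second differentiation gives
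\[
(\T f)''-(\tilde q-z)\T f=(\nu-z)\bigl[(\bar uv)'f-\bar uvf'-\bar u'vf-\bar uW\bigr]=0 .
\]
So $\T$ maps solutions for $q$ to solutions for $\tilde q$.

The triple $(\bar v,-\bar u,1/w)$ satisfies \eqref{E:w}, and it leads from $\tilde q$ back to $q$. Its transformation is $\T^*g=(\nu-z)g-v(g\bar u'-g'\bar u)$. For $g=\T f$ we compute $g\bar u'-g'\bar u=(\nu-z)(fu'-f'u)/w$. By \eqref{E:T},
\begin{equation}\label{E:inv}
\T^*\T f=(\nu-z)(\mu-z)f .
\end{equation}

\emph{Step 2. Positivity.} Suppose that $f>0$ on $\R$. Put $u_1=u'-uf'/f$, $v_1=v'-vf'/f$ and $y=w\,\T f/f$. By \eqref{E:T},
\[
y=(\nu-z)w+uv_1=(\mu-z)w+vu_1 .
\]
From $v_1'=(z-\nu)v-v_1f'/f$ we obtain $y'=u_1v_1$. Hence
\[
w'y'=(uv_1)(vu_1)=\bigl((\nu-z)w-y\bigr)\bigl((\mu-z)w-y\bigr).
\]
So $w'y'>y^2$ at every point where $y\le0$.

Suppose that $y(x_0)\le0$. Then $y'(x_0)\ne0$, and after a reflection we may assume $y'(x_0)<0$. Since $y'$ cannot vanish while $y\le0$, the functions $y$, $y'$ and $w'$ are negative on $(x_0,\infty)$. There the positive numbers $-w'$ and $(1/y)'$ have product greater than $1$. So $(1/y-w)'>2$ on $(x_0,\infty)$. This is impossible, because $1/y-w<0$. Thus $\T f>0$.

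The same argument applies to $\T^*$. By \eqref{E:inv}, $\T$ is a linear bijection between the cones of positive solutions for $q$ and for $\tilde q$.

\emph{Step 3. Recurrence and the exit kernel.} At $z=0$ we have $\T e^B=e^B(\nu+uv^{[1]}/w)>0$. Its logarithmic derivative is $\tilde b$. Hence $\tilde b\in C^1$ and $\tilde b'+\tilde b^2=\tilde q$. By Step 2 and \eqref{E:crit}, $\tilde b\in\B$.

Let $z<0$. The ratio $\psi_+/\psi_-$ is positive and strictly monotone. By the limit point property it decreases from $\infty$ to $0$. So $\psi_+$ and $\psi_-$ span the two edges of the cone of positive solutions, and the same holds for $\tilde b$. The map $\T$ carries edges to edges. On $\D$ we have $\T f=(\nu-z)f$. So $\T\psi_+/\T\psi_-$ decreases from $d_1$ to $d_2$, and therefore $\T\psi_\pm$ is a multiple of $\tilde\psi_\pm$.

It follows that $\tilde F_\pm$ is a multiple of $\T\psi_\pm/\T e^B$. On $\D$ this ratio equals $(1-z/\nu)F_\pm$. Since $\tilde F_\pm(0)=F_\pm(0)=1$, we get $\tilde F_\pm=F_\pm$ on $\D$. Lemma \ref{L:data} gives $\tilde Q=Q$. The last statement of the lemma holds because $w'(0)=0$.
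\end{proof}

\section{Appendix. Estimates for Solutions}\label{A:ode}

Throughout this appendix $b\in\B(\beta,M)$, $z=-\kappa^2$ and $\xi=\operatorname{Re}\kappa$. For a solution $f$ of \eqref{E:S} put $y_\pm=f\pm f^{[1]}/\kappa$. Then
\begin{equation}\label{E:sys}
y_+'=\kappa y_++by_-,\qquad y_-'=-\kappa y_-+by_+ .
\end{equation}
Apply Gronwall's inequality to \eqref{E:sys} if $|\kappa|\ge1$, and to the system for $(f,f^{[1]})$ otherwise. This gives
\begin{equation}\label{E:grow}
|f(t)|+|f^{[1]}(t)|\le C(1+|\kappa|)\,e^{C(1+|\xi|)|t-t'|}\bigl(|f(t')|+|f^{[1]}(t')|\bigr).
\end{equation}
If $z=\omega^2>0$ and $f\not\equiv0$ is real, write $f=P\sin\theta$ and $f^{[1]}=\omega P\cos\theta$. The angle $\theta$ and the amplitude $P$ satisfy
\begin{equation}\label{E:pr}
\theta'=\omega+b\sin2\theta,\qquad(\log P)'=-b\cos2\theta .
\end{equation}

\begin{lemma}\label{L:ric}
Let $\xi\ge\xi_0=2M+2$. There are functions $\rho_\pm$ on $\R$ with $|\rho_\pm|\le M/\xi\le1/2$ and
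\begin{equation}\label{E:ric}
\rho_\pm(x)=\mp\int_0^\infty e^{-2\kappa t}\,[b(1-\rho_\pm^2)](x\pm t)\,dt .
\end{equation}
The pair $(y_+,y_-)$ equals $a_+(\rho_+,1)$ for $\psi_+$ and $a_-(1,\rho_-)$ for $\psi_-$, where
\begin{equation}\label{E:a}
a_\pm(x)=\frac2{1+\rho_\pm(0)}\exp\Bigl(\mp\kappa x+\int_0^xb\rho_\pm\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The right side of \eqref{E:ric} maps the set of continuous functions bounded by $M/\xi$ into itself, with Lipschitz constant at most $1/4$. Its fixed point solves $\rho_\pm'=\pm2\kappa\rho_\pm+b(1-\rho_\pm^2)$. So the two pairs solve \eqref{E:sys}. The corresponding solutions $a_\pm(1+\rho_\pm)/2$ of \eqref{E:S} equal $1$ at $0$ and decay exponentially at $\pm\infty$. Hence they are $\psi_\pm$.
\end{proof}

\begin{lemma}\label{L:low}
Let $I=(a,a+\ell)$ be a cell with Dirichlet spectrum $\sigma_I$. Let $\varphi_I(z)$ be the value at $a+\ell$ of the solution with $f(a)=0$ and $f'(a)=1$. Then for all complex $z\notin\sigma_I$,
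\[
\frac1{|\varphi_I(z)|}\le C(1+|z|)^2\Bigl(1+\frac1{\operatorname{dist}(z,\sigma_I)}\Bigr).
\]
\end{lemma}

\begin{proof}
The solution $g=f/\varphi_I(z)$ has boundary values $0$ and $1$. Let $g_0$ be the linear function with these values, and let $H_I$ be the Dirichlet operator on $I$. Then $g=g_0-(H_I-z)^{-1}(q-z)g_0$. Hence
\[
\|g\|_{L^2(I)}\le C(1+|z|)\bigl(1+1/\operatorname{dist}(z,\sigma_I)\bigr).
\]
By Taylor's formula, $1/|\varphi_I(z)|=|g'(a)|\le1/\ell+\int_I|g''|$. Since $g''=(q-z)g$, the result follows.
\end{proof}

\end{document}
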